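# Simultaneous Reflection Coupling and Perfect Simulation under Ricci Curvature Bounds.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reflection coupling brings two diffusions together. Coupling from the past has to bring all of them together, and has to know when this has happened. Kendall (1996) asked whether the geometry of reflection coupling could do this job in the absence of monotonicity. We show that it can, for diffusions on complete Riemannian manifolds satisfying the curvature-dimension condition $CD(K,N)$ with $N$ finite, and for unit diffusions with dissipative drift in convex Euclidean sets. The copies started from all points of a ball are coupled co-adaptedly so that they stay in a moving ball, whose radius is an explicit one-dimensional diffusion. They all coalesce if the radius reaches zero. On manifolds the existence of these couplings characterizes $CD(K,N)$. For Brownian motion in hyperbolic space no coupling, co-adapted or not, has a higher probability of eventual total coalescence. In Euclidean space and on spheres the construction is asymptotically optimal as the dimension grows. For compact state spaces we obtain coupling from the past with a scalar test of coalescence, without monotonicity or reversibility. Cost is measured in diffusion time; we do not treat the numerical solution of the stochastic differential equations.

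KEYWORDS: PERFECT SIMULATION; REFLECTION COUPLING; CO-ADAPTED COUPLING; COALESCENCE; RICCI CURVATURE; CURVATURE-DIMENSION CONDITION; GAUSSIAN WIDTH.

AMS SUBJECT CLASSIFICATION: 60J60, 58J65, 65C05, 53C21.

## 1: Coupling Every Starting Point at Once.

The method of Propp & Wilson (1996) needs a random map which advances a Markov process from every initial state, together with a way of seeing that the map has become constant. In monotone problems one watches two extreme trajectories. Kendall (1996) extended this to repulsive point processes by means of bounding processes. He closed with a challenge: could the reflection coupling of Kendall (1986), which succeeds under non-negative Ricci curvature, be modified so as to detect loss of the initial condition when there is no ordering at all?

The difficulty is that reflection is a relation between two particles. Three particles cannot be mirror images of one another in pairs. One can reflect every particle in a common leader, but the mirrors then face in all directions. Each distance is driven by a different component of the noise, and there is no single quantity to watch.

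Our remedy is to reflect in an *extra dimension*, so that the mirrors are nearly parallel. Call a family $(Y^y : y\in A)$ a *co-adapted coupling* if each $Y^y$ is a copy of the diffusion started at $y$, with respect to one common filtration. Say that $A$ has *coalesced* by time $t$ if all the $Y^y_t$ are equal. The simplest case is Euclidean Brownian motion. Write $w(A)=\mathbb E\sup_{x\in A}\langle x,g\rangle$ for the Gaussian width of $A$, where $g$ is a standard normal vector.

**Proposition 1:**

*Let $A\subset\mathbb R^n$ be bounded, with at least two points, let $w=w(A)$, and fix $t>0$.*

*(a) There is a co-adapted coupling of Brownian motions under which $A$ coalesces by time $t$ with probability at least $1-2(w/\sqrt t)^{1/2}$.*

*(b) Under any coupling whatever, this probability is at most $\exp(-w/\sqrt t)$.*

*Thus in every dimension the time needed to reach probability $1/2$ lies between $2w^2$ and $256w^2$.*

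For (a), translate so that $0\in A$, and put $\rho=\sup_A|x|$. Then $\rho\le\sqrt{2\pi}\,w$, since $w\ge\mathbb E\langle x,g\rangle^+$ for each $x\in A$. Start a Brownian leader $(B_s,H-\beta_s)$ in $\mathbb R^{n+1}$ from $(0,H)$. Let the follower from $(x,0)$ be its mirror image until they meet, and equal to it afterwards. Projection onto $\mathbb R^n$ gives a co-adapted coupling. The follower meets the leader when
$$\langle x,B_s\rangle+H\beta_s=\tfrac12(|x|^2+H^2).$$

Let $\beta$ attain its maximum $\beta^*$ over $[0,t]$ at time $s^*$. Then $g=B_{s^*}/\sqrt{s^*}$ is standard normal and independent of $\beta$. Every follower has met the leader if
$$H\beta^*\ \ge\ \tfrac12(\rho^2+H^2)+\sqrt t\,\sup_{x\in A}\langle -x,g\rangle .$$
Choose $H^2=\rho^2+2w\sqrt t$, so that the right side has mean $H^2$. The density of $\beta^*$ is at most $\sqrt{2/(\pi t)}$. With $v=w/\sqrt t$, the probability of failure is therefore at most $H\sqrt{2/(\pi t)}\le(4v^2+4v/\pi)^{1/2}$. This is at most $2\sqrt v$ when $v\le1/4$, and otherwise there is nothing to prove.

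For (b), pass to a countable dense subset of $A$. On the event of coalescence the common value has a density lying below each of the Gaussian densities. So the probability is at most $F(1/\sqrt t)$, where
$$F(\lambda)=(2\pi)^{-n/2}\int\exp\Big(-\sup_{x\in A}\tfrac12|u-\lambda x|^2\Big)\,du .$$
The integrand is log-concave in $(u,\lambda)$, so $F$ is log-concave by Prékopa's theorem. Since $F(0)=1$ and $F'(0+)=-w$, we have $F(\lambda)\le e^{-\lambda w}$. (This is a companion to the bound on the Wills functional in McMullen, 1991, and Vitale, 1996.) $\square$

Curvature or drift will turn the mirrors unpredictably, so a second idea is needed. If the leader is *slowed down* by just the right factor, then its noise cancels from the distance of every outermost follower. All these distances are then driven by the one extra coordinate $\beta$. The price is an outward drift, but this drift is of second order in the amount of slowing, while the useful variance is of first order.

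The result is our main theorem, Proposition 3. For Brownian motion on a complete manifold of dimension $n\ge2$, and starting points filling a ball of radius $\rho$, it gives co-adapted couplings with the following properties.

(*a*) If $\mathrm{Ric}\ge0$ then the ball can be made to coalesce almost surely. For given $t$ it can be made to coalesce by time $t$ with probability at least
$$\exp\big(-\sqrt{n+1}\,\rho/\sqrt t-\rho^2/(2t)\big).$$
In $\mathbb R^n$ no coupling exceeds $\exp(-\sqrt{n-1}\,\rho/\sqrt t)$.

(*b*) If $\mathrm{Ric}\ge-(n-1)$ then the ball can be made to coalesce with probability at least $e^{-(n-1)\rho}$. In hyperbolic space this is exactly the best possible.

(*c*) If $\mathrm{Ric}\ge K>0$ and $s\ge1$ then the whole manifold can be made to coalesce by time $(2\log n+s)/K$, except with probability $6e^{-s/2}$. Spheres show that the factor $2$ cannot be lowered.

In each case coalescence is announced by a scalar diffusion, which depends on the manifold only through the dimension and the curvature bound.

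The two-particle theory is due to Lindvall & Rogers (1986), Kendall (1986) and Cranston (1991). We deal with the cut locus by random walk approximation, following von Renesse (2004) and Kuwada (2010). The closest earlier idea is in Kuwada (2015), who couples *two* diffusions running at different speeds by parallel transport, and so obtains dimension-dependent Wasserstein estimates (see also Bakry, Gentil & Ledoux, 2015, and Erbar, Kuwada & Sturm, 2015). Our second-variation calculation is a variant of his. The new ingredient is the shared radial noise, which turns an averaged estimate for a pair into a pathwise bound for all particles, and lets that bound reach zero.

Couplings of all starting points are classical on the line (Arratia, 1979), where Li & Anantharam (2019) have studied their pairwise efficiency. They can be used coordinate by coordinate in $\mathbb R^n$, but curvature or a general drift destroys this structure. The isotropic flows of Le Jan & Raimon (2002) do not coalesce in dimensions above three. Wilson (2000) and Beskos & Roberts (2005) merge many states in a single discrete step, using explicit densities. Harnack inequalities (Li & Yau, 1986) give minorizations, and hence couplings with probabilities comparable to those above (Murdoch & Green, 1998; Foss & Tweedie, 1998). Those couplings use the transition density and look ahead to the terminal time. We know of no earlier co-adapted construction of total coalescence under a Ricci bound.

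The following notation is used throughout:

$d$ is Riemannian or Euclidean distance, and $n$ is the dimension;

$K^-=\max(-K,0)$ and $r_+=\max(r,0)$;

$P_t$ is the semigroup of the diffusion.

## 2: The Diffusions and the Radius Process $R$.

The generator is $L=\frac12(\Delta+V)$, where the vector field $V$ need not be a gradient. We work in either of two settings.

**(G)** $M$ is a complete connected Riemannian manifold without boundary, and $V$ is smooth. For some $K\in\mathbb R$ and some finite $N\ge n$ with $N>1$, every unit vector $e$ satisfies
$$\mathrm{Ric}(e,e)-\langle\nabla_eV,e\rangle-\frac{\langle V,e\rangle^2}{N-n}\ \ge\ K. \tag{1}$$
When $N=n$ this means $V=0$ and $\mathrm{Ric}\ge K$. Condition (1) is $CD(K,N)$. It implies that the diffusion does not explode (Wang, 2014, Chapter 2). Every smooth elliptic diffusion on a closed connected manifold falls under (G), for a suitable metric, $N=n+1$ and some $K$.

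**(E)** $M$ is a closed convex subset of $\mathbb R^n$ with non-empty interior, with normal reflection at the boundary. The field $V$ is locally Lipschitz on $\mathbb R^n$, and for some $K\ge0$
$$\langle V(x)-V(y),x-y\rangle\le-K|x-y|^2 .$$
Here we put $N=\max(n,2)$. This covers Langevin diffusions for smooth log-concave densities, and reflecting Brownian motion in convex bodies.

A *schedule* on $[0,T)$, where $T\le\infty$, is a non-random function $\theta\ge0$ which on each compact subinterval is bounded and has finitely many discontinuities. With $\theta=\theta(t)$, define functions of $R\ge0$ by
$$c=e^{-\theta R},\qquad \sigma=\sqrt{1-c^2},\qquad q=\int_0^Re^{-2\theta s}\,ds,\qquad \mu=\tfrac12\big((N-1)\theta^2-K\big)\,q .$$
The *radius process* solves
$$dR=\sigma\,d\beta+\mu\,dt,\qquad R_0=\rho>0, \tag{2}$$
where $\beta$ is a real Brownian motion. Both $\sigma^2$ and $\mu$ are Lipschitz in $R$ and vanish at $0$. By the Yamada–Watanabe criterion there is a pathwise unique solution, absorbed at $0$. Let $\tau$ be the absorption time.

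For $\theta>0$ we have $q=\sigma^2/(2\theta)$, and so
$$\mu=m\sigma^2,\qquad m=\frac{(N-1)\theta^2-K}{4\theta}. \tag{3}$$
If $T<\infty$ and $\theta$ is integrable then $R$ has a limit at $T$, because $\sigma\le1$ and $|\mu|\le(N-1)\theta/4+|K|R/2$. We then allow the value $\tau=T$.

**Proposition 2:**

*(a) Let $\Theta(s)=\int_0^se^{-K^-u}du$. For each $t>0$ there is an integrable schedule on $[0,t)$ such that*
$$\mathbb P[\tau\le t]\ \ge\ \exp\big(-\sqrt{N+1}\,x-x^2/2\big),\qquad x=\rho/\sqrt{\Theta(t)} . \tag{4}$$

*(b) If $K<0$ then the constant schedule $\theta=\sqrt{|K|/(N-1)}$ gives*
$$\mathbb P[\tau<\infty]=\exp\big(-\sqrt{(N-1)|K|}\,\rho\big).$$

*(c) If $K\ge0$ then some schedule gives $\tau<\infty$ almost surely.*

*(d) If $K>0$ and $t\ge1/K$ then some integrable schedule gives (4) with $x=\rho\sqrt K\,e^{(1-Kt)/2}$. In particular, if $\rho\le\pi\sqrt{(N-1)/K}$ and $t=(2\log N+s)/K$ with $s\ge1$, then $\mathbb P[\tau>t]\le6e^{-s/2}$.*

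For (a), let $s$ be the time remaining until $t$, and take $\theta=((N-1)\Theta(s))^{-1/2}$. Note that $\dot\Theta=1-K^-\Theta\in(0,1]$. By (3),
$$2m\ \le\ \sqrt{(N-1)/\Theta}\,\big(1-\dot\Theta/2\big).$$
Put $a=\sqrt{N+1}$ and $G(r,s)=ar/\sqrt\Theta+r^2/(2\Theta)$, and use primes for derivatives in $r$. Then $\partial_sG=-\dot\Theta\,rG'/(2\Theta)$. By Itô's formula the drift of $\exp(-G(R_u,t-u))$ is
$$\tfrac12\,e^{-G}\,G'\,\Big[\sigma^2\big(G'-G''/G'-2m\big)-\dot\Theta\,r/\Theta\Big],\qquad r=R_u .$$
Now $G''/G'\le1/(a\sqrt\Theta)$ and $a-1/a\ge\sqrt{N-1}$. Hence
$$G'-\frac{G''}{G'}-2m\ \ge\ \frac{\dot\Theta}{2}\sqrt{\frac{N-1}{\Theta}}+\frac r\Theta\ \ge\ \frac{\dot\Theta}{\Theta}\Big(\frac1{2\theta}+r\Big).$$
Also $\sigma^2=1-e^{-2\theta r}\ge r/(\frac1{2\theta}+r)$. So the drift is non-negative, and $\exp(-G(R_u,t-u))$ is a submartingale with values in $[0,1]$. As $u\uparrow t$ it tends to $0$ on the event $R_t>0$. This proves (4).

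For constant $\theta>0$, equation (3) shows that $R$ is a time change of a Brownian motion $X$ with drift $m$. If $X$ hits $0$, then $R$ does so at the time $\int du/\sigma^2(X_u)$, the integral being taken up to the hitting time of $X$. This integral is finite: $\sigma^2(r)$ is bounded below by a multiple of $\min(r,1)$, and the Green function of $X$ killed outside an interval $(0,b)$ is $O(r)$ near $0$. Thus
$$\mathbb P[\tau<\infty]=\min(1,e^{-2m\rho}),$$
which gives (b).

If $K\ge0$, the same formula is at least $e^{-(N-1)\theta\rho/2}$. Suppose the schedule is defined up to time $t_k$. Choose the next constant value $\theta_k>0$ so small that $\mathbb E\exp(-(N-1)\theta_kR_{t_k}/2)>1-2^{-k}$. Hold it until a time $t_{k+1}\ge t_k+1$ so large that $\mathbb P[\tau\le t_{k+1}]>1-2^{-k}$. This gives (c).

For (d), take $\theta=0$ until time $t-1/K$, when $R=\rho\,e^{(1-Kt)/2}$. Then use (a) for the remaining time $1/K$. For the last assertion put $v=\pi e^{(1-s)/2}$, so that $x\le v\sqrt{N-1}/N$. Then
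$$\mathbb P[\tau>t]\le\min(1,v+v^2/8)\le9v/8\le6e^{-s/2}. \qquad\square$$

The restriction on $\rho$ in (d) is harmless under (G). If $K>0$ then the diameter of $M$ is at most $\pi\sqrt{(N-1)/K}$, by the Bonnet–Myers theorem (for non-gradient $V$ see Kuwada, 2013).

## 3: A Coupling Construction for All Starting Points.

**Proposition 3 (main theorem):**

*Assume (G) or (E). Fix $z\in M$, $\rho>0$ and a schedule on $[0,T)$. There is a filtered probability space carrying a solution $R$ of (2), a continuous adapted process $Z$ in $M$ with $Z_0=z$, and a co-adapted coupling $(Y^y: d(y,z)\le\rho)$ of $L$-diffusions, such that for each $y$, almost surely,*
$$d(Y^y_t,Z_t)\ \le\ R_t\qquad\text{for all }t<T. \tag{5}$$
*Moreover $Y^y_t=Z_t$ for all $y$ and all $t\in[\tau,T)$. Under (G) the leader is $Z_t=\hat Z(\int_0^tc^2\,ds)$, where $\hat Z$ is an $L$-diffusion independent of $R$. If $T<\infty$ and $\theta$ is integrable then these statements hold on $[0,T]$.*

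Two assertions are immediate once (5) is known. Redefining $Y^y$ to equal $Z$ from time $\tau$ onwards changes each $Y^y$ only on a null set. All the processes extend continuously to $T$ when $\theta$ is integrable and $T$ is finite, and (5) passes to the limit.

### The Euclidean construction.

Under (E) everything is explicit. Let $B$ be an $n$-dimensional Brownian motion independent of $\beta$, and solve
$$\begin{aligned}
dZ&=c\,dB+\tfrac12V(Z)\,dt+dk^Z,\\
dY&=(I-\sigma^2uu^{\mathsf T})^{1/2}\,dB+\sigma u\,d\beta+\tfrac12V(Y)\,dt+dk^Y,\qquad u=\frac{Y-Z}{\max(R,|Y-Z|)} .
\end{aligned} \tag{6}$$
Here $k^Z$ and $k^Y$ are the reflection terms, and $Y_0=y$. While $R>0$ the coefficients of the second equation are locally Lipschitz in $Y$. So there is a unique strong solution up to time $\tau$ (Tanaka, 1979; Cépa, 1998), and it can be chosen measurable in $y$. The one-sided bound on $V$ prevents explosion.

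The martingale part of $Y$ has covariance $(I-\sigma^2uu^{\mathsf T})+\sigma^2uu^{\mathsf T}=I$. It is therefore a Brownian motion in the filtration of $(B,\beta)$.

Suppose that $r=|Y-Z|>R$. Then $u$ is a unit vector, and the martingale part of $Y-Z$ is
$$(1-c)(I-uu^{\mathsf T})\,dB+\sigma u\,d\beta .$$
The first term is orthogonal to $u$, which is the purpose of slowing the leader. By convexity the reflection terms can only decrease $r$. Hence
$$dr\ \le\ \sigma\,d\beta+\Big(\frac{(n-1)(1-c)^2}{2r}-\frac{Kr}2\Big)\,dt .$$
By Cauchy–Schwarz, $(1-c)^2=(\int_0^R\theta e^{-\theta s}ds)^2\le\theta^2qR$. Also $q\le R<r$ and $K\ge0$. So the drift is at most $\mu$.

Thus $r-R$ is non-increasing whenever it is positive, and so it never becomes positive. At time $\tau$ the follower has reached the leader. From then on $c=1$ and $Z$ is itself an $L$-diffusion, so we continue with $Y=Z$. This proves Proposition 3 under (E).

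### The construction on a manifold.

**Step 1: the leader.** Extend $c,\sigma,\mu$ to negative $R$ by evaluating them at $R_+$. Consider the martingale problem for $\omega=(Z,R)$ with generator
$$\mathcal A_t=c^2L+\tfrac12\sigma^2\partial_R^2+\mu\,\partial_R .$$
In any solution, $R$ solves (2). The process $Z$ solves the smooth stochastic differential equation of the $L$-diffusion, with noise multiplied by $c$ and drift multiplied by $c^2$. Its driving Brownian motion is orthogonal to $\beta$, hence independent of it. Pathwise uniqueness for $R$, and then for $Z$, shows that the problem is well posed. Its solution is the time change described in the Proposition, and does not explode.

**Step 2: one step of a random walk.** Fix $\varepsilon>0$. We define a Markov chain $(Z_k,R_k,Y_k)$ with time step $\varepsilon^2$, started at $(z,\rho,y)$. In Steps 2 and 3 write $(z,R,y)$ for its current state, and use $\theta=\theta(k\varepsilon^2)$.

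Choose measurably a unit-speed minimal geodesic $\gamma:[0,r]\to M$ from $z$ to $y$. Let $e=\gamma'(0)$, taking any unit vector if $r=0$, and let $\Pi_s$ be parallel transport along $\gamma$. Let $\xi$ be uniform on the sphere of radius $\sqrt n$ in $T_zM$, with component $\xi^\perp$ orthogonal to $e$. Let $\eta$ be an independent fair sign. Set
$$\zeta=\Pi_r\Big(\xi^\perp+\big(c\langle\xi,e\rangle+\sigma\eta\big)e\Big).$$
This is the projection onto $T_yM$ of a transported reflection of $(\xi,\eta)$. It has mean zero and identity covariance. The next state is
$$z'=\exp_z\big(\varepsilon c\,\xi+\tfrac12\varepsilon^2c^2V(z)\big),\qquad R'=R+\varepsilon\sigma\eta+\varepsilon^2\mu,\qquad y'=\exp_y\big(\varepsilon\zeta+\tfrac12\varepsilon^2V(y)\big).$$

Until Step 4 we restrict time to a compact subinterval of $[0,T)$, and stop the chain when it leaves a fixed compact set. The radius is frozen once it is non-positive, so $R\ge-O(\varepsilon)$ throughout.

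Suppose that $r>R_+$ and that $r$ is bounded away from zero. Put
$$j(s)=\exp\big(-\theta R_+(1-s/r)\big),$$
so that $j(0)=c$ and $j(r)=1$. Define a vector field along $\gamma$ by
$$J(s)=j(s)\,\Pi_s\xi^\perp+\big(c\langle\xi,e\rangle+\sigma\eta\,s/r\big)\gamma'(s).$$
The curve $s\mapsto\exp_{\gamma(s)}\big(\varepsilon J+\frac12\varepsilon^2j^2V\big)$ joins $z'$ to $y'$. The first and second variation formulae for its length give
$$d(z',y')\ \le\ r+\varepsilon\sigma\eta+\varepsilon^2\Lambda+O(\varepsilon^3), \tag{7}$$
where
$$\Lambda=\frac12\int_0^r\Big(j'^2|\xi^\perp|^2-j^2\big\langle\mathrm{Rm}(\Pi_s\xi^\perp,\gamma')\gamma',\Pi_s\xi^\perp\big\rangle\Big)ds+\frac12\Big[j^2\langle V,\gamma'\rangle\Big]_0^r .$$
The error is uniform, by compactness. We have only bounded the distance by the length of one curve, so (7) holds at the cut locus too.

Write $v=\langle V,\gamma'\rangle$. Averaging over $\xi$ gives
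$$\mathbb E\Lambda=\frac12\int_0^r\Big((n-1)j'^2-j^2\,\mathrm{Ric}(\gamma',\gamma')+2jj'v+j^2\langle\nabla_{\gamma'}V,\gamma'\rangle\Big)ds .$$
If $N>n$ then $2jj'v\le(N-n)j'^2+j^2v^2/(N-n)$, and if $N=n$ then $v=0$. So (1) yields
$$\mathbb E\Lambda\ \le\ \frac12\int_0^r\big((N-1)j'^2-Kj^2\big)\,ds .$$
For $R>0$ we have $\int j^2=qr/R$ and $\int j'^2=\theta^2qR/r$. Since $q\le R<r$, it follows that
$$\mathbb E\Lambda\ \le\ \mu+\tfrac12K^-(r-R). \tag{8}$$
For $R\le0$ we have $j=1$ and $\mu=0$, and (8) holds again.

**Step 3: the follower stays in the ball.** Put $x_k=d(Z_k,Y_k)-R_k$, so that $x_0\le0$. Fix $\delta>0$, let $\varphi(x)=(x-\delta)_+^2$, and take $\varepsilon$ small.

If $x_k<\delta/2$ then $\varphi(x_{k+1})=0$, because the steps are $O(\varepsilon)$. Otherwise $r\ge\delta/4$ and $r>R_+$, so Step 2 applies. The terms $\varepsilon\sigma\eta$ cancel, leaving
$$x_{k+1}\le x_k+\varepsilon^2(\Lambda-\mu)+O(\varepsilon^3).$$
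The function $\varphi$ is non-decreasing and satisfies $\varphi(x+h)\le\varphi(x)+\varphi'(x)h+h^2$. Also $\frac12x\varphi'(x)\le2\varphi(x)+\delta^2$. By (8), in both cases,
$$\mathbb E[\varphi(x_{k+1})\mid\mathcal F_k]\ \le\ \varphi(x_k)+\varepsilon^2K^-\big(2\varphi(x_k)+\delta^2\big)+O(\varepsilon^3).$$
Gronwall's inequality gives, for the stopped chain,
$$\limsup_{\varepsilon\to0}\ \mathbb E\,\varphi\big(x_{\lfloor t/\varepsilon^2\rfloor}\big)\ \le\ \delta^2e^{2K^-t}. \tag{9}$$

**Step 4: passage to the limit.** For smooth test functions, Taylor expansion gives
$$\begin{aligned}
\mathbb E[f(Y_{k+1})-f(Y_k)\mid\mathcal F_k]&=\varepsilon^2Lf(Y_k)+O(\varepsilon^3),\\
\mathbb E[h(\omega_{k+1})-h(\omega_k)\mid\mathcal F_k]&=\varepsilon^2\mathcal A_{k\varepsilon^2}h(\omega_k)+O(\varepsilon^3).
\end{aligned}$$
Here $\mathcal F_k$ is the filtration of the *whole* chain. The choice of geodesic does not appear in the leading terms, which are continuous in the state.

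The usual diffusion approximation argument therefore applies (Stroock & Varadhan, 1979, Chapter 11). The stopped chains are tight. Their limits are continuous, and solve the two stopped martingale problems in the joint filtration. Both problems are well posed and non-explosive, so the stopping can be removed.

Take a subsequential limit. By (9) it satisfies $\mathbb E\,\varphi(d(Z_t,Y_t)-R_t)\le\delta^2e^{2K^-t}$ for every $\delta>0$. Letting $\delta\to0$ and using continuity of paths gives (5) for this one follower.

**Step 5: all followers together.** Let $\mathcal P_y$ be the set of laws of continuous pairs $(\omega,Y)$ which start at $((z,\rho),y)$, solve both martingale problems in their joint filtration, and satisfy (5). We have shown that $\mathcal P_y$ is non-empty. Its defining conditions are closed under weak convergence, jointly in $y$. Its members have fixed marginals, so it is compact.

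There is thus a Borel selection $y\mapsto\mathbb P_y\in\mathcal P_y$ (Stroock & Varadhan, 1979, Section 12.1). The law $\nu$ of $\omega$ does not depend on $y$. Disintegrate
$$\mathbb P_y=\nu(d\omega)\,Q(y,\omega;dY)$$
with $Q$ a Borel kernel. Draw $\omega$ from $\nu$. Given $\omega$, draw the $Y^y$ independently from $Q(y,\omega;\cdot)$. Use the completed filtration generated by all these processes.

It remains to check co-adaptedness. Under $\mathbb P_y$ the process $\omega$ solves a well-posed martingale problem in the joint filtration, so it is Markov in that filtration. Hence the conditional law of $Y^y|_{[0,t]}$ given $\omega$ depends only on $\omega|_{[0,t]}$.

Now test a martingale increment of $Y^y$ after time $t$ against a product of bounded functionals of the pasts of $\omega$, $Y^y$ and finitely many other followers. Condition on $(\omega,Y^y)$. Each factor belonging to another follower is replaced by a functional of $\omega|_{[0,t]}$, so the expectation vanishes. The same argument applies to the martingales of $\omega$. This completes the proof of Proposition 3. $\square$

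The curvature-dimension condition is exactly what the construction needs. For $\theta=0$ the coupling is the familiar contraction, which characterizes lower Ricci bounds (von Renesse & Sturm, 2005). Positive $\theta$ detects the dimension as well.

**Proposition 4:**

*Let $M$ be a complete connected manifold without boundary, let $V$ be smooth, and let $K\in\mathbb R$ and $n\le N<\infty$, with $N>1$. Suppose that the conclusion of Proposition 3, including the description of the leader given under (G), holds for all $z$, $\rho$ and constant $\theta\ge0$. Then (1) holds.*

Fix a unit vector $e$ at $z$ and a constant $\theta\ge0$. Let $f$ be the signed distance from a hypersurface through $z$, chosen so that $\nabla f(z)=e$ and $\mathrm{Hess}\,f(z)=\theta I$ on $e^\perp$. On a small convex neighbourhood of $z$, $f$ is smooth and $1$-Lipschitz.

Let $\gamma(s)=\exp_z(se)$ and $y=\gamma(\rho)$, with $\rho$ small. By (5), the process $f(Y^y)-f(Z)-R$ is non-positive while both particles stay in this neighbourhood. It starts at $0$, so its initial drift is non-positive. With $h(s)=2Lf(\gamma(s))$, this says that
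$$h(\rho)-e^{-2\theta\rho}h(0)\le2\mu .$$
Divide by $\rho$ and let $\rho\to0$, to obtain
$$h'(0)+2\theta h(0)\le(N-1)\theta^2-K .$$
Put $v=\langle V,e\rangle$. Then $h(0)=(n-1)\theta+v$. Since $|\nabla f|=1$, Bochner's formula gives
$$h'(0)=-(n-1)\theta^2-\mathrm{Ric}(e,e)+\langle\nabla_eV,e\rangle .$$
Therefore
$$\mathrm{Ric}(e,e)-\langle\nabla_eV,e\rangle-K\ \ge\ 2\theta v-(N-n)\theta^2 .$$
Replacing $e$ by $-e$ if necessary, we may assume $v\ge0$. If $N>n$, take $\theta=v/(N-n)$. If $N=n$, large $\theta$ forces $v=0$. In both cases we obtain (1). $\square$

## 4: Optimality and Perfect Simulation.

Propositions 2 and 3 give the positive assertions (*a*)–(*c*) of Section 1. One might expect to pay heavily for co-adaptedness and for the restriction to balls. The three model spaces show otherwise.

**Proposition 5:**

*Let $n\ge2$. Consider arbitrary couplings of Brownian motions, not necessarily co-adapted.*

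*(a) In $\mathbb R^n$, a ball of radius $\rho$ coalesces by time $t$ with probability at most $\exp(-\sqrt{n-1}\,\rho/\sqrt t)$. For $t=n\rho^2/s^2$ with $s>0$ fixed, this bound and the lower bound (4) both tend to $e^{-s}$ as $n\to\infty$.*

*(b) In hyperbolic space of curvature $-1$, the paths from a ball of radius $\rho$ eventually all coincide with probability at most $e^{-(n-1)\rho}$. This value is attained by Propositions 2(b) and 3.*

*(c) Fix $0<\alpha<2$. On the unit sphere $S^n$, where $K=n-1$, the probability that all points coalesce by time $\alpha\log n/K$ tends to $0$ as $n\to\infty$.*

Part (a) follows from Proposition 1(b). The ball has width $\rho\,\mathbb E|g|$, and $\mathrm{Var}\,|g|\le1$ gives $\mathbb E|g|\ge\sqrt{n-1}$.

For (b), recall that Brownian motion from $y$ converges to a point $\xi$ of the sphere at infinity. Relative to the exit law from the centre $z$, its exit law has density $e^{-(n-1)b_\xi(y)}$, where $b_\xi$ is the Busemann function vanishing at $z$. For every $\xi$, the infimum of this density over a countable dense subset of the ball is $e^{-(n-1)\rho}$. Paths which eventually coincide have the same limit, so we may argue as in Proposition 1(b).

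For (c), let $p_t$ be the transition density relative to the uniform probability measure. The probability in question is at most
$$\int\inf_xp_t(x,u)\,du=\min p_t ,$$
which is one minus the separation distance. Arnaudon, Coulibaly-Pasquier & Miclo (2024) prove that for the generator $\Delta$ the separation distance tends to $1$ at time $\alpha'\log n/n$, for each $\alpha'<1$. Our generator is $\Delta/2$, and (c) follows. $\square$

We can now answer the question with which we began.

**Proposition 6:**

*Assume (G) or (E), with $M$ compact. Choose $z$ and $\rho$ so that the ball of radius $\rho$ about $z$ is all of $M$. Choose $t$ and an integrable schedule with $p=\mathbb P[\tau\le t]>0$, as Proposition 2(a) always permits. The following **algorithm** returns an exact sample from the unique invariant distribution.*

*(a) Draw independent radius paths on $[0,t]$, labelled $-1,-2,\dots$, until one of them reaches zero. Call its label $-J$.*

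*(b) Given radius path $-J$, run a leader from $z$, and take its endpoint as the current point.*

*(c) For each label $-J+1,\dots,-1$ in turn, run a leader from $z$ and **one** follower from the current point, given the radius path already drawn. Replace the current point by the endpoint of the follower. Return the final point.*

*The expected diffusion time used is $t/p$. It can be made at most $4(N+1)\rho^2$ if $K\ge0$, and at most $(4\log N+10)/K$ under (G) with $K>0$.*

There is a jointly measurable random map $H:M\to M$ such that $H(y)$ has law $P_t(y,\cdot)$, and such that $H\equiv Z_t$ on $\{\tau\le t\}$. Under (E) it is the solution map of (6). Under (G) it is obtained by sampling from the kernel $Q$ with one auxiliary uniform variable.

Take independent copies $H_{-1},H_{-2},\dots$ of $H$. The composition $H_{-1}\circ\dots\circ H_{-k}$ is constant for $k\ge J$, and the algorithm returns its value. An invariant distribution $\pi$ exists by compactness. Applied to an independent point of law $\pi$, each composition yields a point of law $\pi$. Since $J$ is finite, the output has law $\pi$, which is therefore unique.

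Finally $J$ is geometric with mean $1/p$. For $K\ge0$ take $t=(N+1)\rho^2$ in (4), which gives $p\ge e^{-5/4}>1/4$. For $K>0$ under (G) take $\rho$ to be the diameter and $s=5$ in Proposition 2(d), which gives $p>1/2$. $\square$

The ball plays the part of the upper and lower processes in Kendall (1996). Step (a) locates the coalescence time before any motion in $M$ has been simulated.

## 5: Conclusion.

Reflection coupling can certify total coalescence, provided that the reflection is made in an extra dimension and the leader is slowed to match. We end with one consequence and some matters left open.

(a) Simultaneous coupling gives multiplicative estimates, where the usual coupling inequality gives additive ones. Assume (G) with $K<0$, and let $u\ge0$ be bounded with $Lu=0$. Since $\hat Z$ is independent of $R$,
$$u(y)\ \ge\ \mathbb E[u(Z_t);\tau\le t]\ =\ u(z)\,\mathbb P[\tau\le t].$$
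Proposition 2(b), with $\rho=d(y,z)$, now gives $|\nabla\log u|\le\sqrt{(N-1)|K|}$ wherever $u>0$. For Brownian motion this is the sharp form of Yau's gradient estimate (Li & Wang, 2002), recovered here for bounded $u$ by coupling alone.

(b) Proposition 6 treats the simulation of the coupled processes as a primitive operation. They are explicit under (E), and are obtained by random walk approximation and measurable selection under (G). There are now exact algorithms for the transitions of a single multidimensional diffusion (Blanchet, Jin & Liu, 2026; Chen, Chewi, Rakhlin & Zhang, 2026). Can they be extended to the degenerate system (6), at a cost polynomial in $n$?

(c) Our random maps are independent from block to block. Within a block they remember $(Z,R)$. Does non-negative Ricci curvature always allow a coalescing flow with independent increments over all disjoint time intervals, as studied by Darling (1987)?

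(d) The factor $N$ in the time $N\rho^2$ is necessary for a Euclidean ball, by Proposition 5(a). Is it necessary when the ball is the whole of a compact manifold with $\mathrm{Ric}\ge0$? Proposition 1 suggests looking for a geometric version of Gaussian width.

(e) Nothing here applies directly to spatial birth-and-death processes or to hypoelliptic diffusions. It would be interesting to find a counterpart of the extra dimension for jump processes.
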